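# Global convergence of the positive semidefinite penalty method for Gaussian least-norm QCQP, beyond exact semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive semidefinite penalty method of Gu, Du and Yuan often finds global solutions of quadratically constrained quadratic programs (QCQP) whose semidefinite relaxation is inexact, but its convergence theory gives only stationary points. We prove global convergence for the least-norm problem with independent Gaussian quadratic equalities and inequalities. No solution is planted, and the number of constraints is proportional to the dimension, up to an explicit bound. The penalty matrix is a slowly increasing multiple of the identity. With probability tending to one, the iterates are feasible after a number of semidefinite programs independent of the dimension, and then converge linearly to the unique global minimizer. We also determine the threshold at which the penalty becomes exact. For $m$ Kostlan equations in $n$ unknowns, the results hold when $m/n$ tends to a limit in $(0,2/3)$. The relaxation is exact when this limit is below $6-4\sqrt2\approx0.343$, and has a positive gap between that value and $2/3$.

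*Keywords:* quadratically constrained quadratic programming; semidefinite relaxation; exact penalty; global convergence; random instances.

## 1. Introduction

This paper concerns the least-norm quadratically constrained quadratic program

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad&\|x\|^2\\
\text{s.t.}\quad&q_i(x)=0,\quad i=1,\dots,m_e,\\
&q_i(x)\ge0,\quad i=m_e+1,\dots,m,
\end{aligned}\tag{1.1}
$$

where $q_i(x)=x^TQ_ix+2g_i^Tx+c_i$. The problem is NP-hard in general.

Semidefinite relaxation (SDR) replaces $xx^T$ by $xx^T+Z$ with $Z\succeq0$. Gu *et al.* (2021) add a penalty $P\cdot Z$, start from $P=0$ and increase $P$ while taking proximal steps, each of which is a semidefinite program (SDP). In most of their small test problems this produces a global solution. We ask whether that behaviour can be proved for large problems on which SDR fails.

We take independent data

$$
Q_i\sim\mathrm{GOE},\qquad g_i\sim\mathcal N(0,I/n),\qquad c_i\sim\mathcal N(0,2\theta/n),\qquad \frac{m+m_e}{2n}\to\alpha,\tag{1.2}
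$$

where $\theta>0$ is fixed and $n\to\infty$. A GOE matrix is symmetric, with independent centred Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. Other scalings of the three terms reduce to (1.2) by rescaling $x$ and the constraints. In the ratio $\alpha$, an inequality counts as half an equation.

### 1.1 *Related works*

Gu *et al.* (2021) prove that, under regularity assumptions, a sufficiently large penalty is exact and cluster points of the inner iteration are stationary. Huo & Gu (2024) give a vectorized variant for binary problems. Madani *et al.* (2020) study the same subproblem with a multiple of the identity as penalty and obtain feasibility from nearly feasible starting points. Yin & Xin (2015) prove convergence to stationary points for a related penalty in phase retrieval. These results do not show that the computed point is globally optimal.

Global guarantees are known in other settings. Bienstock (2016) treats a fixed number of constraints, one of them ellipsoidal. SDR is exact for nearest-point problems close to a regular point of a quadratic variety (Cifuentes *et al.*, 2022), and for certain random problems with $m$ much smaller than $n$ (Burer & Ye, 2020; Wang & Kılınç-Karzan, 2020). A planted solution can be recovered from sufficiently overdetermined random equations (Candès & Li, 2014; Huang *et al.*, 2020).

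Our model is closest to the random equations on a sphere studied by Fyodorov (2019) and Urbani (2023) with the replica method. Montanari & Subag (2023) rigorously analyse algorithms that find approximate solutions of such systems. Our limiting value is of the replica-symmetric type found in this literature, and Assumption 2.1 is the corresponding stability condition. What we add concerns the exact minimizer, the relaxation and the penalty method.

We use Gordon's (1988) comparison inequality and the Kac–Rice approach to random landscapes (Auffinger *et al.*, 2013; Fyodorov & Le Doussal, 2014). The idea of conditioning on a critical point and then proving local convexity by Gaussian comparison appears in Celentano *et al.* (2023).

### 1.2 *Our contribution*

For $0<\alpha<1$, let $s_*$ be the positive root of $(2-\alpha)s^2+2(1-\alpha)s=\alpha\theta$, and put

$$
\gamma_*=\sqrt{\frac{s_*}{1+s_*}},\qquad p_*=\frac{\alpha-(1-\gamma_*)^2}{1-\alpha+\gamma_*^2}.
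$$

Suppose that $\alpha<1-\gamma_*^2$. We prove two results for (1.1)–(1.2), each with probability tending to one.

First, the penalty $P=pI$, $p\ge0$, is exact if $p>p_*$ and leaves a positive gap if $p<p_*$ (Theorem 2.9). In particular, SDR is exact if $\alpha<(1-\gamma_*)^2$ and fails if $\alpha>(1-\gamma_*)^2$.

Second, the penalty method converges linearly to the global minimizer in the whole range $\alpha<1-\gamma_*^2$, provided that $p$ is raised past $p_*$ in small fixed increments (Theorem 3.2). It finds a feasible point within distance $\varepsilon$ of the minimizer by solving $O(1+\log(1/\varepsilon))$ SDPs, with a constant independent of $n$. One SDP per update suffices. Gu *et al.* (2021) suggest investigating such a merger of the inner and outer iterations.

### 1.3 *Organization*

Section 2 constructs a path of reference points and determines when the penalty is exact. Section 3 shows that the algorithm follows this path. Section 4 evaluates the thresholds in two examples, and Section 5 states what remains open.

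## 2. Penalty problem

Write $q=(q_1,\dots,q_m)$, $Q(\lambda)=\sum_i\lambda_iQ_i$ and $\mathcal QZ=(Q_i\cdot Z)_i$. Let $\Lambda=\{\lambda:\lambda_i\ge0\text{ for }i>m_e\}$, with dual cone $\Lambda^*$. The constraints of (1.1) read $q(x)\in\Lambda^*$. For $P=pI$, the penalty problem is

$$
z(p)=\min_{(x,Z)\in G}\mathcal L_p(x,Z),\qquad \mathcal L_p(x,Z)=\|x\|^2+(1+p)\operatorname{tr}Z,\tag{2.1}
$$

where $G=\{(x,Z):Z\succeq0,\ q(x)+\mathcal QZ\in\Lambda^*\}$. The case $p=0$ is SDR. The proximal subproblem with centre $x^-$ is

$$
\min_{(x,Z)\in G}\ \mathcal L_p(x,Z)+p\|x-x^-\|^2.\tag{2.2}
$$

It is a linear SDP in $x$ and $X=xx^T+Z$.

### 2.1 *Notation*

Let $K(x)$ have rows $(Q_ix+g_i)^T$, so that

$$
q(x+\xi)=q(x)+2K(x)\xi+\mathcal Q(\xi\xi^T).
$$

The residual $r(x)$ is the projection of $-q(x)$ onto $\Lambda$. Thus $\|r(x)\|=\operatorname{dist}(q(x),\Lambda^*)$. Put $A(x)=\{1,\dots,m_e\}\cup\{i:q_i(x)\le0\}$. For matrices, $\|\cdot\|$ is the operator norm.

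We write w.h.p. for "with probability tending to one". A statement containing $o(1)$ is asserted for every fixed positive error tolerance. Constants $c,C>0$ do not depend on $n$.

For $s\ge0$, define

$$
\begin{gathered}
d=\theta+2s+s^2,\qquad D=\sqrt{2\alpha d},\qquad E=2\sqrt{s(1+s)},\qquad R=D-E,\\
\gamma=\sqrt{s/(1+s)},\qquad \chi=D'=2\alpha(1+s)/D.
\end{gathered}
$$

Then $-R'=\gamma+1/\gamma-\chi$. The function $R$ is positive before $s_*$ and negative after it.

The following assumption is in force throughout.

**Assumption 2.1** The data satisfy (1.2), $0<\alpha<1$ and $\alpha(1+s_*)<1$. The last condition is equivalent to $\alpha<1-\gamma_*^2$, and to $\theta\alpha^3<(1-\alpha)^2(2+\alpha)$.

**Lemma 2.2** On $(0,s_*]$ we have $\chi\le\alpha/\gamma<1/\gamma-\gamma$ and $R''>0$. The function $-R'$ decreases from $+\infty$ to $2/(1+p_*)>0$.

*Proof.* On this interval $D\ge E=2\gamma(1+s)$ and $\alpha<1-\gamma^2$, which gives the first claim. Moreover,

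$$
D''=\frac{2\alpha-\chi^2}{D}\ge-\frac{4\alpha^2(1+s)^2}{D^3}>-\frac4{E^3}=E''.
$$

Finally, $\gamma\to0$ as $s\to0$, and $-R'(s_*)=\gamma_*+(1-\alpha)/\gamma_*=2/(1+p_*)$. □

Consequently, the minimum

$$
\Phi(p)=\min_{s\ge0}\Big\{s+\frac{1+p}{2}R(s)_+\Big\}
$$

is attained at a unique point $s_p$. If $p<p_*$, then $-R'(s_p)=2/(1+p)$ and $\Phi(p)<s_*$. Otherwise $s_p=\Phi(p)=s_*$.

### 2.2 *Gaussian estimates*

We use Gaussian concentration for Lipschitz functions and the following standard facts.

*Sudakov–Fernique inequality.* Of two Gaussian processes with equal means, the one whose increments have smaller variances has the smaller expected supremum. In particular, if $W$ is GOE, $h\sim\mathcal N(0,I/n)$ and $\varphi$ is bounded on a set of unit vectors, then

$$
\mathbb E\sup_\xi\{\xi^TW\xi-\varphi(\xi)\}\le\mathbb E\sup_\xi\{2h^T\xi-\varphi(\xi)\}.\tag{2.3}
$$

*Chevet's and Gordon's inequalities* (Gordon, 1988; Thrampoulidis *et al.*, 2015). Let $Y,h,h'$ be independent and standard Gaussian, where $Y$ has $j$ rows. Then

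$$
\mathbb E\sup_M\|YM\|\le\mathbb E\sup_M\langle h',M\rangle+\sqrt j\,\sup_M\|M\|.
$$

For compact index sets and continuous $\varphi(M,u,\lambda)$, the lower tail probabilities of $\min_{M,u}\max_\lambda\{\lambda^TYM+\varphi\}$ are at most twice those of

$$
\min_{M,u}\max_\lambda\{\|M\|h^T\lambda-\|\lambda\|\langle h',M\rangle+\varphi\}.
$$

*Spectral distributions* (Anderson *et al.*, 2010). Let $W$ be GOE, and let $Y$ be an independent $\alpha'n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. For $k\ge0$, the spectral distribution of $\nu I-W+kY^TY$ tends to a free convolution $\pi$. When $-t$ lies to the left of its support, $y=\int(u+t)^{-1}d\pi(u)$ satisfies

$$
t+\nu-y+\frac{\alpha'k}{1+ky}-\frac1y=0.\tag{2.4}
$$

On the event $\|Y\|\le C$, fixed deviations of Lipschitz spectral averages have probability at most $e^{-cn^2}$, by concentration and the Hoffman–Wielandt inequality.

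For a triple $M=(M_0,\xi,X)\in\mathbb R\times\mathbb R^n\times\mathbb S^n$, put

$$
q_i[M]=c_iM_0+2g_i^T\xi+Q_i\cdot X,\qquad \|M\|^2=\theta M_0^2+2\|\xi\|^2+\|X\|_F^2.
$$

Then $q_i[M]\sim\mathcal N(0,2\|M\|^2/n)$. The triple $\hat x=(1,x,xx^T)$ satisfies $q_i[\hat x]=q_i(x)$ and $\|\hat x\|^2=d(\|x\|^2)$.

**Lemma 2.3** Let $\tilde q$ consist of $j\le2n$ independent copies of $q_1$. Let $(M,w)$ range over a compact set, bounded uniformly in $n$, on which w.h.p. $q_1[M]\le w+o(1)$ everywhere. Let $\mathcal U$ be a closed cone, not necessarily convex, whose distance from an $\mathcal N(0,2I_j/n)$ vector is w.h.p. at least $b_0-o(1)$. For fixed $\epsilon>0$, all pairs satisfy

$$
\|\tilde q[M]\|\le w+2\|M\|+\epsilon(1+\|M\|),\tag{2.5}
$$

$$
\operatorname{dist}(\tilde q[M],\mathcal U)\ge b_0\|M\|-w-\epsilon(1+\|M\|),\tag{2.6}
$$

outside an event of probability $O(e^{-c\epsilon^2n})$, where $c$ is absolute.

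*Proof.* For (2.5), divide the set into boundedly many pieces on which $\|M\|$ and $w$ are nearly constant, and apply Chevet's inequality to each. For (2.6), write the distance as $\min_{u\in\mathcal U}\max_{\|\lambda\|=1}\lambda^T(\tilde q[M]-u)$ and apply Gordon's inequality. Both bounds therefore hold w.h.p. with error $o(1)$. On a shell $l\le\|M\|\le l+1$, the largest violation is a $(l+1)\sqrt{2/n}$-Lipschitz function of standard Gaussians. Concentration on each shell gives the stated probability. □

**Lemma 2.4** W.h.p. the following hold for all $\lambda$, and for all $x$ and $Z\succeq0$ with $s=\|x\|^2$ and $\operatorname{tr}Z$ below any fixed bound.

(a) $\|Q(\lambda)\|\le C\|\lambda\|$, $\|K(x)\|+\|q(x)\|\le C$ and $\lambda_{\max}(Q(\lambda))\ge(2-o(1))\|\lambda\|$.

(b) $\|\mathcal QZ\|\le2\operatorname{tr}Z+2\|Z\|_F+o(1)$.

(c) If $(x,Z)\in G$, then $2\operatorname{tr}Z\ge R(s)+c\|Z\|_F^2-o(1)$.

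(d) For fixed $\alpha_1>\alpha$, if $|A(x)|\ge\alpha_1n$, then $\|r(x)\|\ge R(s)+c$.

*Proof.* The upper bounds in (a) follow from Chevet's inequality and concentration. For a fixed unit $\lambda$, the lower bound fails with probability at most $e^{-cn^2}$. A net of size $e^{O(n)}$ makes it uniform. Part (b) is (2.5) with $w=2\operatorname{tr}Z$.

On the sphere $\|x\|^2=s$, the increments of $q_1$ have variance at most $4(1+s)\|x-x'\|^2/n$. Sudakov–Fernique and a net in $s$ give $q_1(x)\le E(s)+o(1)$. Apply (2.6) with

$$
M=(1,x,xx^T+Z),\qquad w=E(s)+2\operatorname{tr}Z,\qquad\mathcal U=\Lambda^*,\qquad b_0=\sqrt{2\alpha}.
$$

Since $\|M\|^2\ge d+\|Z\|_F^2$, we obtain (c).

For (d), take $Z=0$ and let $\mathcal U$ consist of the vectors in $\Lambda^*$ with at least $\alpha_1n$ zeros. It contains $q(x)+r(x)$. Projecting a Gaussian vector onto $\mathcal U$ erases a further positive proportion of its coordinates, so we may take $b_0>\sqrt{2\alpha}$. □

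We record two consequences. By (a) and separation, every bounded vector $u$ can be written as

$$
u=\mathcal QZ,\qquad Z\succeq0,\qquad 2\operatorname{tr}Z\le\|u\|+o(1).\tag{2.7}
$$

In particular, $\mathcal Q$ maps the semidefinite cone onto $\mathbb R^m$. Hence $G$ contains a point with $Z\succ0$, and (2.2) has primal and dual solutions with no duality gap.

By (c), $z(p)\ge\Phi(p)-o(1)$. Since $s_p$ is unique, (c) also shows that every $(x,Z)\in G$ with $\mathcal L_p(x,Z)\le\Phi(p)+\delta$ satisfies

$$
\big|\|x\|^2-s_p\big|+\big|2\operatorname{tr}Z-R(s_p)\big|+\|Z\|_F\le\zeta(\delta).\tag{2.8}
$$

Here $\zeta(\delta)\to0$ as $\delta\to0$, uniformly for bounded $p$.

### 2.3 *Reference path*

For fixed $\bar s\in(0,s_*)$, put

$$
\tau=-R'(\bar s)R(\bar s),\qquad f_\tau(x)=\|x\|^2+\frac{\|r(x)\|^2}{2\tau},\qquad \psi=\bar s+\frac{R(\bar s)^2}{2\tau}.
$$

Convexity of $R$ gives $\psi\le s_*$. Fix $s_1>s_*$ and $\alpha_1>\alpha$ with $\alpha_1(1+s_1)<1$. Call $x$ *admissible* if it is a local minimizer of $f_\tau$ with $\|x\|^2\le s_1$ and $|A(x)|\le\alpha_1n$.

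At a nonzero critical point $x$, write $A=A(x)$, $\alpha'=|A|/n$, $s=\|x\|^2$, $\rho=\|r(x)\|$, $\bar\lambda=r(x)/\rho$ and $\nu=\tau/\rho$. Then

$$
q_A(x)=-\rho\bar\lambda_A,\qquad K(x)^T\bar\lambda=\nu x,\qquad q_i(x)>0\quad(i\notin A).\tag{2.9}
$$

Given $A,x,\rho$, define the *conditional law* as follows. Choose $\bar\lambda$ uniformly among the unit vectors of $\Lambda$ supported on $A$, and condition the data on (2.9).

To describe this law, let $v=x/\|x\|$ and decompose vectors as $\xi=\xi_1v+\xi'$ with $\xi'\perp v$. Before conditioning, for a unit vector $\ell$, the pair $(\ell^Tq(x),v^TK(x)^T\ell)$ has covariance $\Gamma/n$, where

$$
\Gamma=\begin{pmatrix}2d&2\sqrt s(1+s)\\2\sqrt s(1+s)&1+2s\end{pmatrix},\qquad\det\Gamma=2\theta(1+2s)+2s^2>0.
$$

The vector $(K(x)^T\ell)'$ is independent of this pair and has covariance $(1+s)I/n$. Orthogonal vectors $\ell$ give independent polynomials $\ell^Tq$.

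Put $b=(-\rho,\nu\sqrt s)^T$. Under the conditional law, Gaussian regression gives the following block form on $\mathbb Rv\oplus v^\perp$:

$$
\bar Q:=Q(\bar\lambda)=\begin{pmatrix}\mu+o(1)&\sqrt{1-\gamma^2}\,h^T\\\sqrt{1-\gamma^2}\,h&W\end{pmatrix},\qquad\mu=(2s,2\sqrt s)\Gamma^{-1}b.\tag{2.10}
$$

Here $W$ is GOE and $h\sim\mathcal N(0,I/n)$ is independent of it. For $\ell\perp\bar\lambda$,

$$
\ell^Tq[M]=\ell^T\tilde q[M^\perp]+\frac{\langle M,\hat x\rangle}{d}\,\ell^Tq(x),\tag{2.11}
$$

where $M^\perp$ is the part of $M$ orthogonal to $\hat x$, and $\tilde q$ is an unconditioned copy independent of $\bar Q$. The last term vanishes if $\ell$ is supported on $A$.

**Lemma 2.5** W.h.p. every admissible point satisfies

$$
(\alpha',s,\rho)=(\alpha,\bar s,R(\bar s))+o(1).
$$

Suppose that a property fails with probability at most $e^{-cn}$ under the conditional law, uniformly for parameters near these values. Then w.h.p. it holds at every admissible point.

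*Proof.* We work on the event of Lemma 2.4(a). Since $q(0)$ is independent of the $g_i$, the norm of $\nabla f_\tau(0)$ is w.h.p. bounded below. The gradient is Lipschitz on bounded sets, so $s$ is bounded away from zero at critical points. So is $\rho$, because $\tau\|x\|\le C\rho$. Thus the parameters range over a compact set.

An admissible point gives a zero of the map

$$
(x,r)\mapsto\big(q_A(x)+r,\ K_A(x)^Tr-\tau x\big).
$$

Its absolute Jacobian determinant is $\rho^n|\det H|$, where

$$
H=\nu I-\bar Q+\frac2\rho K_A^TK_A.
$$

Near $x$, the function $\|\cdot\|^2+\|q_A\|^2/(2\tau)$ majorizes $f_\tau$, with equality at $x$. Its Hessian there is $2H/\nu$. Hence $H\succeq0$.

We first bound the determinant. Under the conditional law, $H$ differs by bounded rank from the matrix underlying (2.4), with $k=2(1+s)/\rho$. If its limiting law $\pi$ charges $(-\infty,0)$, the event $H\succeq0$ has probability at most $e^{-cn^2}$. Otherwise, define

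$$
\Psi(y)=\nu y-\frac{y^2}2+\alpha'\log(1+ky)-\log y-1.
$$

For $t>0$, equation (2.4) says that $\Psi'(y(t))=-t$. Therefore

$$
\int\log(u+t)\,d\pi(u)=\Psi(y(t))+ty(t),
$$

since both sides have derivative $y(t)$ and their difference vanishes as $t\to\infty$.

The function

$$
y^2\Psi''(y)=1-y^2-\alpha'\Big(\frac{ky}{1+ky}\Big)^2
$$

is decreasing, so the set where $\Psi''>0$ is an interval starting at zero. It contains $y(t)$, because $\Psi''(y(t))y'(t)=-1$ and $y'<0$. It contains $\gamma$, because $\gamma^2+\alpha'<1$. By convexity, the integral is at most $\Psi(\gamma)+t\gamma$.

Now use $\det H\le\det(H+tI)$, the bound $\|H\|\le C$ and spectral concentration, and let $t\downarrow0$. Outside conditional probability $e^{-cn^2}$, we obtain $\det H\le e^{n(\Psi(\gamma)+o(1))}$ whenever $H\succeq0$. By compactness this is uniform in the parameters. The exceptional event is negligible because $|\det H|\le C^n$.

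The Kac–Rice formula (Azaïs & Wschebor, 2009, Chapter 6) expresses the expected number of zeros as the integral of the density at zero times the conditional mean absolute Jacobian. Our field is nondegenerate and affine in finitely many Gaussian coefficients. The formula is then an instance of the coarea formula, and permits any nonnegative measurable weight.

The sign conditions on $r$ and on $q_i(x)$, $i\notin A$, contribute $2^{-(m-m_e)}$. This turns the sum over $A$ into an average over a uniformly random $A\supseteq\{1,\dots,m_e\}$. Up to factors $e^{o(n)}$, the spherical volumes and the density are, respectively,

$$
\Big(\frac{2\pi es}{n}\Big)^{n/2}\Big(\frac{2\pi e\rho^2}{\alpha'n}\Big)^{\alpha'n/2},\qquad
\Big(\frac n{4\pi d}\Big)^{\alpha'n/2}\Big(\frac n{2\pi\rho^2(1+s)}\Big)^{n/2}e^{-nb^T\Gamma^{-1}b/2}.
$$

Their product with $\rho^ne^{n\Psi(\gamma)}$ is $e^{n\Sigma}$, where

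$$
\Sigma=\frac{\alpha'-1}2+\alpha'\log\omega+\nu\gamma-\frac{\gamma^2}2-\frac12b^T\Gamma^{-1}b,\qquad\omega=\frac{\rho+E}{\sqrt{2\alpha'd}}.
$$

Set

$$
\tilde b=b-\Gamma\big(0,(1+s)^{-1/2}\big)^T=\big(-\rho-E,\ \sqrt s(\nu-\gamma-1/\gamma)\big)^T.
$$

Then $b^T\Gamma^{-1}b=\tilde b^T\Gamma^{-1}\tilde b+2\nu\gamma-1-\gamma^2$. Completing the square gives

$$
\Sigma=-\frac{\alpha'}2(\omega^2-1-\log\omega^2)-\frac{sd}{\det\Gamma}\Big(\nu-\gamma-\frac1\gamma+\frac{(\rho+E)(1+s)}d\Big)^2\le0.
$$

In the average over $A$, values of $\alpha'$ away from $\alpha$ have exponentially small weight. For $\alpha'=\alpha$, equality $\Sigma=0$ requires $\rho=R(s)$ and $\nu=-R'(s)$. Since $\nu\rho=\tau$, Lemma 2.2 forces $s=\bar s$.

The expected number of admissible points with parameters outside any fixed neighbourhood of the stated values is therefore exponentially small. Inside the neighbourhood the integral is at most $e^{o(n)}$, and inserting the indicator of failure makes it exponentially small. □

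Fix $s_0\in(0,s_*)$ small enough that $-R'(s_0)>2$ and that the first step in the continuation argument of Lemma 2.7 applies. From now on $\bar s\in[s_0,s_*)$.

At an admissible point $\bar x$, write $\bar K=K(\bar x)$ and $\bar S=2I-\bar Q$. For $\sigma>0$, let $\Pi$ be the spectral projector of $\bar S$ for $(-\infty,\sigma)$. Let $T$ be the inverse of $\bar S$ on the range of $I-\Pi$, extended by zero.

**Lemma 2.6** There are $c_0,\epsilon_0,\rho_0,\sigma_0>0$, independent of $\bar s$, such that for fixed $\sigma\le\sigma_0$ and $L\ge1$ the following hold w.h.p. at every admissible point.

(a) The spectral distribution of $\bar Q$ tends to the semicircle law on $[-2,2]$, and $\bar S\succeq c_0vv^T-o(1)I$.

(b) Let $|J|\ge\epsilon_0n$. If $J\subseteq A$, then $\|\bar\lambda_J\|\ge c_0$. If $J\cap A=\emptyset$, then $\|q_J(\bar x)\|\ge c_0$.

(c) $\|\bar K^T\lambda\|\ge c_0\|\lambda\|$ whenever $\lambda$ has at most $\epsilon_0n$ nonzero entries outside $A$.

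(d) Let $J\subseteq A$ with $|A\setminus J|\le\epsilon_0n$. Let $V=\Pi V\Pi\succeq0$ satisfy $\operatorname{tr}V\le L$ and $(\operatorname{tr}V)(\bar S\cdot V)\le\sigma^{-1/4}$. Then every unit $\xi$ satisfies

$$
\xi^T(\nu I-\bar Q)\xi+\frac{\operatorname{dist}\big((2\bar K\xi+\mathcal QV)_J,\ \mathbb R\bar\lambda_J\big)^2}{2\max\{\rho,\rho_0\}}\ge c_0.
$$

(e) For every unit $\ell\perp\bar\lambda$ and every $n\times n$ matrix $U$ with $\|U\|_F\le L$,

$$
\|T^{1/2}Q(\ell)\Pi U\|_F\le(1+C\sigma^{1/4})\|U\|_F+C\sigma^{-1/2}\|U\|+o(1).
$$

*Proof.* By Lemma 2.5, it suffices to obtain exponentially small failure probabilities under the conditional law. The estimates below are continuous in the parameters, so we compute at $\alpha'=\alpha$, $s=\bar s$, $\rho=R(s)$ and $\nu=-R'(s)$. There

$$
\Gamma^{-1}b=\big(-\alpha/D,(1+s)^{-1/2}\big)^T,\qquad\mu=2\gamma-\gamma^2\chi.
$$

(a) Let $h'$ be an independent copy of $h$. For a unit $\xi'$ whose projection onto the span of $h,h'$ has squared norm $u$, inequality (2.3) and concentration give

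$$
\xi'^TW\xi'\le2\sqrt{1-u}+o(1)\le y+(1-u)/y+o(1)
$$

for fixed $y>0$, uniformly in $\xi'$. The vectors $h,h'$ are orthonormal up to $o(1)$. Bounding the cross term in (2.10) by the arithmetic–geometric mean inequality, we get, for all unit $\xi$,

$$
B(\xi):=\Big(y+\frac1y\Big)\|\xi'\|^2+\big(\mu+y(1-\gamma^2)\big)\xi_1^2-\xi^T\bar Q\xi\ge\frac{(h'^T\xi')^2}{y}-o(1).\tag{2.12}
$$

Take $y=1$ and note that $2-\mu-(1-\gamma^2)=(1-\gamma)^2+\gamma^2\chi$. This proves the bound on $\bar S$. The semicircle law follows from (2.10).

(b) Up to signs, $\bar\lambda_A$ is a normalized Gaussian vector, and the remaining $q_i(\bar x)$ are independent Gaussians. With exponentially high probability, fewer than $\epsilon_0n/2$ of these coordinates have modulus below $c/\sqrt n$, for a suitable $c=c(\epsilon_0)$.

(c) Write $\lambda=a\bar\lambda+\ell$ with $\ell\perp\bar\lambda$. For a fixed support, $\ell\mapsto(\bar K^T\ell)'$ is a Gaussian map from dimension at most $(\alpha+2\epsilon_0)n$ to dimension $n-1$. Its least singular value is bounded below with exponentially high probability. A union bound over supports is valid for small $\epsilon_0$. Thus $\|\bar K^T\lambda\|\ge c\|\ell\|$. The component $v^T\bar K^T\lambda=a\nu\sqrt s+O(\|\ell\|)$ then controls $a$.

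(d) We use Lemma 2.3, conditionally on $\bar Q$, for the projections $M^\perp$ of

$$
M=(0,\xi,\bar x\xi^T+\xi\bar x^T+V),\qquad q[M]=2\bar K\xi+\mathcal QV.
$$

By (a), $\|\Pi v\|^2\le C\sigma$, so $\|Vv\|\le C\sqrt\sigma\|V\|_F$. Discarding the components along $(1,0,0)$, $(0,v,0)$ and $(0,0,vv^T)$ gives

$$
\|M^\perp\|^2\ge2(1+s)\|\xi'\|^2+4\sqrt s\,\xi'^TVv+\|V\|_F^2-(v^TVv)^2\ge2(1+s)\|\xi'\|^2-C\sigma.
$$

Let $\tilde S=\bar S+L^{-2}I\succ0$. The square-root decay of the semicircle density gives $n^{-1}\operatorname{tr}(\Pi\tilde S^{-1})\le C\sqrt\sigma$. For an independent GOE matrix $W_1$, (2.3) and Cauchy–Schwarz therefore yield

$$
u^TW_1u\le C\sigma^{1/4}(u^T\tilde Su)^{1/2}+o(1)
$$

for all unit $u$ in the range of $\Pi$. Summing over the eigenvectors of $V$,

$$
W_1\cdot V\le C\sigma^{1/4}\big((\operatorname{tr}V)(\tilde S\cdot V)\big)^{1/2}+o(1)\le C\sigma^{1/8}.
$$

The rest of $\tilde q_1[M^\perp]$ equals $2\sqrt{1+s}\,h'^T\xi'+o(1)$, with $h'$ as in (a). By (2.12) and Fubini's theorem, outside an exponentially unlikely set of $\bar Q$ we may take

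$$
w=2\sqrt{(1+s)yB(\xi)_+}+C\sigma^{1/8}.
$$

By (2.11), the distance in (d) is the norm of $|J|-1$ independent copies of $\tilde q_1[M^\perp]$. Apply (2.6) with $\mathcal U=\{0\}$, and take a union bound over $J$. The distance is at least

$$
2\sqrt{1+s}\Big(\sqrt\alpha\|\xi'\|-\sqrt{yB(\xi)_+}\Big)-\epsilon_1,
$$

where $\epsilon_1$ can be made arbitrarily small by decreasing $\epsilon_0$ and $\sigma_0$, independently of $L$.

Put $k=2(1+s)/\max\{\rho,\rho_0\}$. For $a_1,a_2\ge0$ we have $(a_1-a_2)_+^2\ge a_1^2/(1+ky)-a_2^2/(ky)$. Hence the left side of (d) is at least

$$
\Big(\nu-y-\frac1y+\frac{\alpha k}{1+ky}\Big)\|\xi'\|^2+\big(\nu-\mu-y(1-\gamma^2)\big)\xi_1^2-C\epsilon_1/\rho_0-o(1).
$$

Consider the two coefficients with $\rho_0=0$ and $y=\gamma$. The first vanishes, and its derivative in $y$ is at least $(1-\gamma^2-\alpha)/\gamma^2>0$. The second equals $(1-\gamma^2)(1/\gamma-\gamma-\chi)>0$. These expressions extend continuously to $s\in[s_0,s_*]$. Both coefficients are therefore uniformly positive if we first take $y-\gamma>0$ small and then take $\rho_0$ small. Choosing $\epsilon_1$ last proves (d).

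(e) For an independent GOE matrix $W_1$, Chevet's inequality and (a) give

$$
\|T^{1/2}W_1\Pi\|\le\sqrt{\operatorname{tr}T/n}+\sqrt{\|T\|\operatorname{rank}\Pi/n}+o(1)\le1+C\sigma^{1/4}.
$$

Here we used that $(2-u)^{-1}$ has semicircle mean $1$, and that $\operatorname{rank}\Pi\le C\sigma^{3/2}n$. The left side of (e) is the supremum of $Q(\ell)\cdot X$ over the symmetric parts $X$ of $T^{1/2}YU^T\Pi$ with $\|Y\|_F=1$. These satisfy $\|X\|_F\le\sigma^{-1/2}\|U\|$. Now apply (2.5) and (2.11), whose last term is $O(\|X\|_F)$. □

**Lemma 2.7** For fixed $\bar s\in[s_0,s_*)$, w.h.p. there is exactly one admissible point $\bar x$. For every $\epsilon>0$ there is $\delta>0$, independent of $\bar s$, such that w.h.p.

$$
f_\tau(x)\le\psi+\delta\quad\Longrightarrow\quad\|x-\bar x\|\le\epsilon.
$$

*Proof.* We first prove local growth at any admissible $\bar x$. Put $\xi=x-\bar x$, $e=q(x)-q(\bar x)$ and

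$$
\beta_i=r_i(x)^2-r_i(\bar x)^2+2r_i(\bar x)e_i\ge0.
$$

By (2.9),

$$
\nu\big(f_\tau(x)-f_\tau(\bar x)\big)=\xi^T(\nu I-\bar Q)\xi+\frac1{2\rho}\sum_i\beta_i.\tag{2.13}
$$

For $i\in A$ we have $\beta_i\ge\min\{e_i^2,\rho|\bar\lambda_ie_i|\}$. Thus $\beta_i/\rho\ge e_i^2/\max\{\rho,\rho_0\}$ on $J=\{i\in A:|e_i|\le\rho_0|\bar\lambda_i|\}$. Also $\|\bar\lambda_{A\setminus J}\|\le\|e\|/\rho_0$. Lemma 2.6(b) and (d), with $V=0$, now give

$$
f_\tau(x)\ge f_\tau(\bar x)+c\|x-\bar x\|^2\quad\text{for }\|x-\bar x\|\le c,\tag{2.14}
$$

with $c$ independent of $\bar s$.

Next suppose that $f_\tau(x)<\psi+\delta$. Then $s=\|x\|^2\le s_*+\delta$. If $|A(x)|>\alpha_1n$, Lemma 2.4(d) and convexity give, with $\bar\nu=-R'(\bar s)$,

$$
f_\tau(x)\ge s+\frac{\|r(x)\|}{\bar\nu}-\frac{R(\bar s)}{2\bar\nu}\ge\psi+c-C\delta.
$$

This is impossible for small $\delta$. Each component of the bounded open set $\{f_\tau<\psi+\delta\}$ therefore contains an admissible point. By Lemma 2.5 its value is $\psi+o(1)$, so (2.14) confines the component to a ball of radius $C\sqrt\delta$ around it.

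It remains to prove existence and uniqueness, which we do by continuation. For $\bar s=s_0$ small, $\tau$ is large and a global minimizer of $f_\tau$ has $\|x\|^2\le C/\tau$. Then $q(x)$ is close to the Gaussian vector $q(0)$, so only a small proportion of signs change and $|A(x)|\le\alpha_1n$. Thus an admissible point exists. Since $\nu>2$, (2.13) and Lemma 2.6(a) show that any admissible point is the unique global minimizer.

Suppose that there is a unique admissible point $\bar x_1$ for a value $\bar s_1$, and let $\bar s_2$ be close to $\bar s_1$. By Lemma 2.5, $\bar x_1$ lies in the sublevel set for $\bar s_2$, which proves existence there. Conversely, each admissible point for $\bar s_2$ lies in the sublevel set for $\bar s_1$, and hence within $C\sqrt\delta$ of $\bar x_1$. By (2.14), two such points coincide. A number of steps independent of $n$ reaches any fixed $\bar s<s_*$. □

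### 2.4 *Exact penalty*

We now pass to the end of the path.

**Lemma 2.8** W.h.p. (1.1) has a unique global minimizer $x^\star$, and $\|x^\star\|^2=s_*+o(1)$. Moreover:

(a) For every $\epsilon>0$ there is $\epsilon'>0$ such that, w.h.p., $\|x\|^2\le s_*+\epsilon'$ and $\|r(x)\|\le\epsilon'$ imply $\|x-x^\star\|\le\epsilon$.

(b) Let $p\ge0$ and $p>p_*$. There are $\epsilon_p>0$ and $\vartheta\in(0,1)$ such that, w.h.p., whenever $\|x^--x^\star\|\le\epsilon_p$, problem (2.2) has a unique solution. It has $Z=0$ and satisfies $\|x-x^\star\|\le\vartheta\|x^--x^\star\|$.

*Proof.* Let $\epsilon$ be small, and take $\delta$ from Lemma 2.7. Choose $\bar s$ so close to $s_*$ that

$$
s_*-\bar s\le\delta/2,\qquad\rho\le c_0\epsilon,\qquad|2/\nu-(1+p_*)|\le\epsilon.
$$

For small $\epsilon'$, the hypotheses of (a) imply $f_\tau(x)\le\psi+\delta$, and hence $\|x-\bar x\|\le\epsilon$.

Whenever $\|x-\bar x\|\le\epsilon$, Lemma 2.6(b) gives $|A(x)\setminus A|\le\epsilon_0n$. By Lemma 2.6(c),

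$$
\|K(x)^T\lambda\|\ge\tfrac34c_0\|\lambda\|\quad\text{if }\operatorname{supp}\lambda\subseteq A\cup A(x).\tag{2.15}
$$

A minimizer of $\|r(x)\|+c_0\|x-\bar x\|$ lies within $\rho/c_0\le\epsilon$ of $\bar x$. It is feasible, since otherwise (2.15) would give $\|r\|$ a gradient of norm at least $3c_0/2$ there. The optimal value is thus at most $s_*+O(\epsilon)$. As $\epsilon$ is arbitrary, Lemma 2.4(c) shows that it is $s_*+o(1)$. All global minimizers therefore lie within $\epsilon$ of $\bar x$, which proves (a) with $2\epsilon$ for any global minimizer $x^\star$.

Now fix any $p\ge0$, and let $x$ minimize $\|x\|^2+p\|x-x^-\|^2$ over the feasible set of (1.1). Comparison with $x^\star$ gives $\|x\|^2\le\|x^\star\|^2+p\epsilon_p^2$. Hence $\|x-\bar x\|\le\epsilon$ for small $\epsilon_p\le\epsilon$. By (2.15), there is a multiplier $\lambda\in\Lambda$ with

$$
K(x)^T\lambda=x+p(x-x^-),\qquad\lambda^Tq(x)=0,\qquad\|\lambda-\bar\lambda/\nu\|=O(\epsilon).
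$$

The same holds for $x^\star$, with $K(x^\star)^T\lambda^\star=x^\star$.

Put $\xi=x-x^\star$. Expanding $\lambda^Tq(x^\star)+\lambda^{\star T}q(x)\ge0$ gives

$$
\xi^T\big(2I-Q(\lambda)-Q(\lambda^\star)\big)\xi\le2p\,\xi^T(x^--x).
$$

Let $J=\{i\in A:q_i(x)=q_i(x^\star)=0\}$. Complementarity gives $\|\bar\lambda_{A\setminus J}\|=O(\epsilon)$, so $|A\setminus J|\le\epsilon_0n$. Also $K_J((x+x^\star)/2)\xi=0$, so $\|\bar K_J\xi\|=O(\epsilon\|\xi\|)$. By Lemma 2.6(d), the left side above is at least $c\|\xi\|^2$. Therefore

$$
\|x-x^\star\|\le\frac{2p}{2p+c}\|x^--x^\star\|.
$$

Taking $p=0$ proves uniqueness of $x^\star$.

Finally, $\lambda_{\max}(Q(\lambda))=1+p_*+O(\epsilon)$. If $p>p_*$ and $\epsilon$ is small, then $S=(1+p)I-Q(\lambda)\succ0$. At any $(\tilde x,\tilde Z)\in G$, the Lagrangian shows that the objective of (2.2) exceeds its value at $(x,0)$ by at least $(\tilde x-x)^TS(\tilde x-x)+S\cdot\tilde Z$. This proves (b). □

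**Theorem 2.9** Under Assumption 2.1, the optimal value of (1.1) tends to $s_*$ in probability, and $z(p)\to\Phi(p)$ in probability for every fixed $p\ge0$.

1. If $p>p_*$, then w.h.p. $(x^\star,0)$ is the unique minimizer of (2.1).
2. If $p<p_*$, then $\Phi(p)<s_*$, and w.h.p. every minimizer of (2.1) has $\operatorname{tr}Z=R(s_p)/2+o(1)$, where $R(s_p)>0$.

*Proof.* The lower bound on $z(p)$ was noted before (2.8). For any $\bar s\in[s_0,s_*)$, apply (2.7) to $u=r(\bar x)$. Then $(\bar x,Z)\in G$, and

$$
z(p)\le\bar s+(1+p)R(\bar s)/2+o(1).
$$

Take $\bar s=s_p$ if $p<p_*$, and let $\bar s\uparrow s_*$ otherwise. This gives the limit, and (2.8) gives part 2.

If $p>p_*$, a minimizer $(x,Z)$ has $\|x\|^2=s_*+o(1)$ and $\operatorname{tr}Z=o(1)$ by (2.8). Since $\|r(x)\|\le\|\mathcal QZ\|$, Lemma 2.8(a) gives $\|x-x^\star\|=o(1)$. The minimizer also solves (2.2) with $x^-=x$. Lemma 2.8(b) forces $Z=0$ and $x=x^\star$. □

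## 3. Algorithm

Problem (2.1) is nonconvex for $p>0$, so exactness alone does not provide a way to find $x^\star$. We must exclude points at which the proximal iteration stalls while $p<p_*$.

### 3.1 *Proximal point step*

The difficulty is that $Z$ has trace of order one and can move almost freely among the eigenvectors of $\bar S$ with small eigenvalues. We separate this part of $Z$, which Lemma 2.6(d) tolerates, and control the remainder by complementarity.

**Lemma 3.1** Let $0<p''<p_*$. There is $\delta_1>0$ such that for every $\delta'\in(0,\delta_1)$ there is $\eta>0$ with the following property. For each fixed $p\in[0,p'']$, w.h.p. every centre $x^-$ and solution $(x,Z)$ of (2.2) with

$$
\mathcal L_p(x,Z)\le\Phi(p)+\delta_1,\qquad p\|x-x^-\|\le\eta
$$

satisfy $\mathcal L_p(x,Z)\le\Phi(p)+\delta'$.

*Proof.* Let $\bar x$ be the admissible point for $\bar s=s_p$. Up to $o(1)$, we have $\nu=2/(1+p)$ and $\rho=R(s_p)\ge R(s_{p''})>0$. Put $\xi=x-\bar x$ and $t=\|\xi\|$.

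By (2.8) and Lemma 2.4(b), $f_\tau(x)-\psi$ has an upper bound that tends to zero with $\delta_1$. Given $\zeta>0$, Lemma 2.7 therefore allows us to choose $\delta_1$ so that

$$
t\le\zeta,\qquad\|Z\|_F\le\zeta,\qquad|2\operatorname{tr}Z-\rho|\le\zeta.
$$

Below, the errors $o(1)$ also include terms that vanish with $\eta$, which is chosen last.

Multiply the objective of (2.2) by $2/(1+p)$, and put $u=q(x)+\mathcal QZ$. The optimality conditions give $\lambda\in\Lambda$ with

$$
S:=2I-Q(\lambda)\succeq0,\qquad SZ=0,\qquad\lambda^Tu=0,\qquad K(x)^T\lambda=\nu x+o(1).
$$

Write $\lambda=(1-\beta)\bar\lambda+\ell$ with $\ell\perp\bar\lambda$. Lemma 2.4(a) gives $\|\lambda\|\le1+o(1)$, so

$$
\|\ell\|^2\le\|\lambda-\bar\lambda\|^2\le2\beta+o(1).\tag{3.1}
$$

Let $\bar u=q(\bar x)+\rho\bar\lambda\in\Lambda^*$ and $\Delta=\nu(\mathcal L_p(x,Z)-\Phi(p))$. Expanding $\nu\|\cdot\|^2-\bar\lambda^Tq$ at $\bar x$, and $\nu\|\cdot\|^2-\lambda^Tq$ at $x$, gives

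$$
\begin{aligned}
\Delta&=\xi^T(\nu I-\bar Q)\xi+\bar S\cdot Z+\bar\lambda^Tu+o(1),\\
-\Delta&=\xi^T(\nu I-Q(\lambda))\xi+\beta\rho+\lambda^T\bar u+o(1).
\end{aligned}
$$

The terms $\bar\lambda^Tu$ and $\lambda^T\bar u$ are nonnegative, and $\beta,\ \bar S\cdot Z\ge-o(1)$. In particular, $\Delta\le Ct^2+o(1)$. It suffices to exclude $t_1\le t\le\zeta$ for any fixed $t_1>0$.

Assume that $t$ lies in this range. Adding the two identities first gives $\beta,\ \bar S\cdot Z=O(t^2)$. Then $\|\lambda-\bar\lambda\|=O(t)$ by (3.1), and the same sum gives

$$
\beta\rho+\bar S\cdot Z+2\xi^T(\nu I-\bar Q)\xi\le Ct^3+o(1).\tag{3.2}
$$

Put

$$
U=Z^{1/2},\qquad V=\Pi Z\Pi,\qquad a=\|T^{1/2}\bar SU\|_F.
$$

Then

$$
a^2=\bar S\cdot(Z-V)\le\bar S\cdot Z+o(1),\qquad\|(I-\Pi)U\|_F\le a/\sqrt\sigma.\tag{3.3}
$$

Let $\kappa$ denote quantities bounded by $C(\sigma^{1/4}+\sqrt\zeta/\sigma)+o(1)$, with $C$ independent of $\sigma,\zeta,t_1$. Since $\|U\|\le\sqrt\zeta$ and $\|U\|_F^2=\operatorname{tr}Z$, Lemma 2.6(e) gives

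$$
\|T^{1/2}Q(\tilde\ell)\Pi U\|_F\le\big(\sqrt{\rho/2}+\kappa\big)\|\tilde\ell\|\qquad(\tilde\ell\perp\bar\lambda).\tag{3.4}
$$

We use this estimate twice. First, $SU=0$ means that $\bar SU=Q(\ell)U-\beta\bar QU$. Split $U=\Pi U+(I-\Pi)U$ in the first term. By (3.3) and (3.4), $a\le\sqrt{\rho/2}\,\|\ell\|+\kappa t$. With (3.1), this yields

$$
a^2\le\beta\rho+\kappa t^2.\tag{3.5}
$$

Second, for unit $\tilde\ell\perp\bar\lambda$, the identity $I-\Pi=\bar ST$ gives

$$
\begin{aligned}
|Q(\tilde\ell)\cdot(Z-V)|&\le2\big|\langle T^{1/2}\bar SU,\ T^{1/2}Q(\tilde\ell)\Pi U\rangle\big|+Ca^2/\sigma\\
&\le\sqrt{2\rho}\,a+\kappa t.
\end{aligned}\tag{3.6}
$$

Let $J=\{i\in A:u_i=0\}$. On $A\setminus J$ we have $\lambda_i=0$, so $\|\bar\lambda_{A\setminus J}\|\le Ct$. By Lemma 2.6(b), $|A\setminus J|\le\epsilon_0n$ for small $\zeta$. The equations $u_J=0$ read

$$
(2\bar K\xi+\mathcal QV)_J=\rho\bar\lambda_J-\big(\mathcal Q(Z-V+\xi\xi^T)\big)_J.
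$$

By (3.6), the left side is within $\sqrt{2\rho}\,a+\kappa t$ of $\mathbb R\bar\lambda_J$.

We have $\operatorname{tr}(V/t)\le C/t_1$ and $\operatorname{tr}(V/t)\,(\bar S\cdot V/t)\le C$. For small $\sigma$, Lemma 2.6(d) therefore applies to $\xi/t$ and $V/t$, with $L=C/t_1$. Using (3.3), (3.5) and then (3.2), we obtain

$$
\begin{aligned}
c_0t^2&\le\xi^T(\nu I-\bar Q)\xi+a^2+\kappa t^2\\
&\le\xi^T(\nu I-\bar Q)\xi+\tfrac12(\beta\rho+\bar S\cdot Z)+\kappa t^2\le\kappa t^2.
\end{aligned}
$$

This is a contradiction if we choose $\sigma$ small, then $\zeta$ and $\delta_1$, then $t_1$ according to $\delta'$, and finally $\eta$. All choices are uniform in $p\in[0,p'']$. □

### 3.2 *Update of penalty*

**Algorithm 3.1** Single-loop penalty method, with increment $\delta>0$ and cap $\bar p>0$

Step 0: set $p_0=0$, let $(x^0,Z^0)$ be any solution of SDR, and set $k=1$.

Step 1: set $p_k=\min\{k\delta,\bar p\}$.

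Step 2: let $(x^k,Z^k)$ be any solution of (2.2) with $p=p_k$ and $x^-=x^{k-1}$. Increase $k$ by one and return to Step 1.

**Theorem 3.2** Suppose that Assumption 2.1 holds, and let $\bar p>\max\{p_*,0\}$. There are $\delta_0>0$ and $\vartheta\in(0,1)$, depending only on $\alpha,\theta,\bar p$, such that for every fixed $\delta\in(0,\delta_0]$ the following holds w.h.p. For all $k\ge k_0:=\lceil\bar p/\delta\rceil$, the point $x^k$ is feasible for (1.1), and

$$
Z^k=0,\qquad\|x^k-x^\star\|\le\vartheta^{\,k-k_0},
$$

where $x^\star$ is the unique global minimizer of (1.1).

*Proof.* Write $\mathcal L^k=\mathcal L_{p_k}(x^k,Z^k)$. The previous iterate is feasible for each subproblem, so

$$
\mathcal L^k+p_k\|x^k-x^{k-1}\|^2\le\mathcal L^{k-1}+(p_k-p_{k-1})\operatorname{tr}Z^{k-1}.\tag{3.7}
$$

Suppose first that $p_*>0$. Choose $0<p'<p''<p_*$, with $p'$ so close to $p_*$ that $\rho'=R(s_{p'})$ is as small as needed below. Apply Lemma 3.1 with

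$$
\delta'<\min\{\delta_1/2,\ (p''-p')\rho'/8\}.
$$

For fixed $\delta$, its conclusion holds w.h.p. at all of the finitely many $p_k\le p''$.

We claim that

$$
\mathcal L^k\le\Phi(p_k)+\delta'\quad\text{whenever }p_k\le p''.\tag{3.8}
$$

For $k=0$ this follows from Theorem 2.9. If it holds at $k-1$, the right side of (3.7) is at most $\Phi(p_k)+\delta'+C\delta$, because $\Phi$ is nondecreasing. Take $C\delta_0\le\min\{\eta^2/p'',\delta_1/2\}$. If $p_k\|x^k-x^{k-1}\|>\eta$, the proximal term is at least $C\delta$, and (3.8) follows. Otherwise it follows from Lemma 3.1.

Next we cross the threshold. Require also $\delta_0\le(p''-p')/2$. At the last index with $p_k\le p''$, combine (3.8) with

$$
\Phi(p_k)\le\Phi(p')+(p_k-p')\rho'/2,\qquad z(p')=\Phi(p')+o(1).
$$

This gives

$$
\mathcal L^k\le z(p')+(p_k-p')\rho'.\tag{3.9}
$$

On the other hand, $\mathcal L^k\ge z(p')+(p_k-p')\operatorname{tr}Z^k$. Thus (3.9) implies $\operatorname{tr}Z^k\le\rho'$, and (3.7) then implies (3.9) at the next index. From that point on,

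$$
\|r(x^k)\|\le C\rho',\qquad\|x^k\|^2\le s_*+\bar p\rho'+o(1).\tag{3.10}
$$

If $p_*\le0$, take $p'=0$ and any fixed small $\rho'>0$. Theorem 2.9 and (2.8) give $\operatorname{tr}Z^0\le\rho'$, and the same induction proves (3.9) and (3.10) from $k=0$.

In both cases (3.10) holds at $k=k_0-1$. For small $\rho'$, Lemma 2.8(a) gives $\|x^{k_0-1}-x^\star\|\le\min\{1,\epsilon_{\bar p}\}$. Lemma 2.8(b) then applies at every later step. □

**Remark 3.3** Gu *et al.* (2021) mention identity increments but mainly use $P\leftarrow P+\mu Z^k$. In the present model, that rule cannot reach an exact penalty in boundedly many bounded steps when $p_*>0$. Indeed, if $(x^\star,0)$ minimizes $\|x\|^2+(I+P)\cdot Z$ over $G$, then (2.15) and the optimality conditions give $I+P\succeq Q(\lambda^\star)$. By the proof of Lemma 2.8 and Lemma 2.6(a), $Q(\lambda^\star)$ has at least $cn$ eigenvalues above $1+c$. Hence $\operatorname{tr}P\ge cn$ for $P\succeq0$. If $\mu\operatorname{tr}Z^k$ is bounded, at least a constant times $n$ updates are needed.

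## 4. Examples

### 4.1 *Kostlan quadrics*

For $\theta=1$, the bordered matrix of each constraint is orthogonally invariant. This is the Kostlan ensemble. Here

$$
s_*=\frac\alpha{2-\alpha},\qquad\gamma_*=\sqrt{\alpha/2},\qquad p_*=\frac{2\sqrt{2\alpha}}{2-\alpha}-1.
$$

Assumption 2.1 becomes $0<\alpha<2/3$, and the cap $\bar p=1$ always suffices. SDR is exact for $\alpha<6-4\sqrt2$. For $6-4\sqrt2<\alpha<2/3$, its value tends to

$$
\Phi(0)=\tfrac12\Big(\gamma_*-1+\sqrt{\gamma_*^2+2\gamma_*}\Big)<s_*.
$$

Table 1 evaluates these formulas. It does not report simulations.

**Table 1** *Limiting values for $\theta=1$*

| $\alpha$ | SDR value | Global optimum $s_*$ | $p_*$ |
|---|---|---|---|
| 0.30 | 0.176 | 0.176 | −0.089 |
| 0.40 | 0.247 | 0.250 | 0.118 |
| 0.50 | 0.309 | 0.333 | 0.333 |
| 0.60 | 0.365 | 0.429 | 0.565 |
| 0.65 | 0.390 | 0.481 | 0.689 |

With inequalities only, $\alpha=\lim m/(2n)$. SDR then loses exactness at $m/n=12-8\sqrt2\approx0.686$, while Algorithm 3.1 finds the global minimizer for every positive limiting ratio below $4/3$.

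### 4.2 *Large constant terms*

As $\theta\to\infty$, the boundary of Assumption 2.1 satisfies $\alpha\sim(2/\theta)^{1/3}$. At the SDR boundary $\alpha=(1-\gamma_*)^2$, we have $s_*\sim1/(2\sqrt\alpha)$ and $\alpha\theta\sim2s_*^2$, so $\alpha\sim(2\theta)^{-1/2}$. The ratio between the numbers of constraints covered by the two methods is therefore unbounded, of order $\theta^{1/6}$.

## 5. Conclusions

For Gaussian least-norm QCQP under Assumption 2.1, we have determined the exact penalty threshold and proved that slow continuation from SDR converges linearly to the global minimizer. This includes a range of problems with linearly many nonconvex constraints and a positive relaxation gap.

The guarantee is probabilistic, assumes exact SDP solutions, and does not supply an optimality certificate for an individual instance. We do not prove that the method fails outside Assumption 2.1. At its boundary, the second-order margin used in Lemma 2.6(d) vanishes. Behaviour beyond that boundary, general quadratic objectives, binary constraints and convergence of the update $P\leftarrow P+\mu Z^k$ remain open here.

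## References

Anderson, G. W., Guionnet, A. & Zeitouni, O. (2010) *An Introduction to Random Matrices*. Cambridge University Press.

Auffinger, A., Ben Arous, G. & Černý, J. (2013) Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, **66**, 165–201.

Azaïs, J.-M. & Wschebor, M. (2009) *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bienstock, D. (2016) A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, **26**, 488–498.

Burer, S. & Ye, Y. (2020) Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Math. Program.*, **181**, 1–17.

Candès, E. J. & Li, X. (2014) Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.*, **14**, 1017–1026.

Celentano, M., Fan, Z. & Mei, S. (2023) Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Ann. Statist.*, **51**, 519–546.

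Cifuentes, D., Agarwal, S., Parrilo, P. A. & Thomas, R. R. (2022) On the local stability of semidefinite relaxations. *Math. Program.*, **193**, 629–663.

Fyodorov, Y. V. (2019) A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise. *J. Stat. Phys.*, **175**, 789–818.

Fyodorov, Y. V. & Le Doussal, P. (2014) Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.*, **154**, 466–490.

Gordon, Y. (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*. Lecture Notes in Mathematics, vol. 1317. Springer, pp. 84–106.

Gu, R., Du, Q. & Yuan, Y.-X. (2021) Positive semidefinite penalty method for quadratically constrained quadratic programming. *IMA J. Numer. Anal.*, **41**, 2488–2515.

Huang, S., Gupta, S. & Dokmanić, I. (2020) Solving complex quadratic systems with full-rank random matrices. *IEEE Trans. Signal Process.*, **68**, 4782–4796.

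Huo, X. & Gu, R. (2024) A vectorized positive semidefinite penalty method for unconstrained binary quadratic programming. arXiv:2408.04875.

Madani, R., Kheirandishfard, M., Lavaei, J. & Atamtürk, A. (2020) Penalized semidefinite programming for quadratically-constrained quadratic optimization. *J. Global Optim.*, **78**, 423–451.

Montanari, A. & Subag, E. (2023) Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions. arXiv:2306.13326.

Thrampoulidis, C., Oymak, S. & Hassibi, B. (2015) Regularized linear regression: a precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory*, pp. 1683–1709.

Urbani, P. (2023) A continuous constraint satisfaction problem for the rigidity transition in confluent tissues. *J. Phys. A*, **56**, 115003.

Wang, A. L. & Kılınç-Karzan, F. (2020) A geometric view of SDP exactness in QCQPs and its applications. arXiv:2011.07155.

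Yin, P. & Xin, J. (2015) PhaseLiftOff: an accurate and stable phase retrieval method based on difference of trace and Frobenius norms. *Commun. Math. Sci.*, **13**, 1033–1049.
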